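# Why Is Graded Not Hard? A Short Proof of the Resolution Limit of a Graded Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A population whose units are blends of two Gaussian types can look almost the same as one whose units each have a single type. Dharmawan and Chin (2026) quantified this for Beta-distributed memberships. They built a two-component mixture with the same first five cumulants as the graded law, and obtained a positive, finite sample size below which every test between the two has summed error at least one half. We give a shorter proof of their theorem, with the same constants and for all parameter values. Most of the original proof goes into a Laplace asymptotic showing that the two laws differ. We replace it by two one-line estimates: the normalized moment generating function tends to zero, and it stays above a power of its argument. No finite Gaussian mixture has both properties. The explicit kurtosis formula and the division into three cases are also removed. Separately, we shorten the proof that the model is identifiable.

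## 1 Introduction

In a mixed-membership model a unit may belong partly to several latent types. The graded Gaussian mixture model of Dharmawan and Chin (2026) is the scalar case with two types:

$$
X=UY_1+(1-U)Y_2,\qquad Y_k\sim\mathcal N(\mu_k,\sigma_k^2),\quad U\sim\mathrm{Beta}(a,b),\tag{1}
$$

where $U,Y_1,Y_2$ are independent and $\sigma_1,\sigma_2,a,b>0$. If $U$ took only the values $0$ and $1$, membership would be hard and $X$ would follow an ordinary Gaussian mixture.

The main theorem of that paper (its Theorem 7) limits how well a sample can separate the two descriptions. It pairs each symmetric graded density $f_\theta$ with a hard look-alike $G_\theta$ and bounds the error of every test in terms of $\mathrm{KL}(f_\theta\|G_\theta)$. The error bound is an instance of Pinsker's inequality. The work specific to the model is to show that $G_\theta$ exists and that the divergence is finite and nonzero.

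The last point is the expensive one. The original proof finds the moment generating function of $f_\theta$ up to a factor $1+o(1)$. It cuts a Beta integral into three ranges, brackets one range between Gamma integrals, treats zero separation separately, and takes an iterated limit. The result is then compared with each of three forms of $G_\theta$. We show that bounded convergence and the probability of a single event are enough.

**Contributions.**

- A self-contained proof of the graded-against-hard theorem that uses no asymptotic evaluation of an integral, no formula for the kurtosis and no case distinction on the parameters (Section 3). The whole proof is Appendix A.
- A proof of identifiability from the leading tail term, the mean and the variance, with an example showing that its hypothesis cannot be dropped (Section 4). The main theorem does not use this part.

## 2 Model and Related Work

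### 2.1 The symmetric model

Take $\mu_1=-s$, $\mu_2=s$, $\sigma_1=\sigma_2=t$ and $a=b=r$ in (1). Then, in distribution,

$$
X=sW+\sqrt V\,Z,\qquad W=1-2U,\qquad V=\tfrac12t^2(1+W^2)=t^2\{1-2U(1-U)\},\tag{2}
$$

where $Z$ is standard normal and independent of $U$. Almost surely,

$$
t^2/2<V<t^2.\tag{3}
$$

The law of $X$ is symmetric about zero and does not depend on the sign of $s$, so we assume $s\ge0$. For $\theta=(s,r,t)$, let $f_\theta$ be its density, $v=\mathbb EX^2$ its variance and $\gamma_2=\mathbb EX^4/v^2-3$ its excess kurtosis. The concentration is $c=2r$, and $d=s/t$.

### 2.2 Related work

**The model and the theorem.** Model (1) is a scalar instance of the normal compositional model (Stein, 2003) and of the functional mixed-membership models of Marco et al. (2024). The look-alike, and the statements of Lemma 1, Proposition 2, Theorem 4 and Proposition 6 below, are due to Dharmawan and Chin (2026). Theirs is the only earlier proof of the theorem that we know. They also saw that a polynomial factor in the tail of the moment generating function distinguishes $f_\theta$ from $G_\theta$. Our Lemma 3 keeps that idea and shows that the factor never has to be computed.

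**Identifiability and testing.** Separating Gaussian mixtures by the growth of their transforms goes back to Teicher (1963). Nguyen and Nguyen (2026) study infinite location–scale mixtures through stopped Brownian motion, and show that a mixture over a parabolic arc can equal a single Gaussian. Remark 5 is their construction applied to (2). The testing step is Pinsker's inequality, as in the original proof. To keep the argument self-contained we include its standard derivation from the lemma of Hoeffding (1963), following Boucheron et al. (2013, Theorem 4.19).

## 3 Graded Versus Hard Membership

Throughout this section $X$ follows (2). Appendix A contains the proofs.

### 3.1 The range of the kurtosis

**Lemma 1 (Range).** *The excess kurtosis of $f_\theta$ lies in $(-2,3)$.*

Two facts suffice: $W$ has kurtosis at most that of a Gaussian, and by (3) the conditional variance is less than twice its mean.

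### 3.2 A hard-membership look-alike

Let $\gamma_2^\pm=\max(\pm\gamma_2,0)$, and define $m,h\ge0$ by

$$
m^2=v\sqrt{\gamma_2^-/2},\qquad h=v\sqrt{\gamma_2^+/3}.
$$

Note that $mh=0$.

**Proposition 2 (Look-alike).** *Both variances in*

$$
G_\theta=\tfrac12\,\mathcal N(m,\ v-m^2+h)+\tfrac12\,\mathcal N(-m,\ v-m^2-h)\tag{4}
$$

*are positive, and the cumulants of $G_\theta$ and $f_\theta$ agree up to order five.*

This is the look-alike of Dharmawan and Chin (2026, Proposition 6) in one formula. It is their location mixture when $\gamma_2<0$, the Gaussian $\mathcal N(0,v)$ when $\gamma_2=0$, and their scale mixture when $\gamma_2>0$. The match is never exact, and adding components would not make it so.

**Lemma 3 (No exact look-alike).** *The density $f_\theta$ is not a finite mixture of Gaussian densities.*

The proof divides $\mathbb Ee^{zX}$ by the moment generating function of the pure type $\mathcal N(s,t^2)$. The ratio tends to zero because no unit is pure. It does so slowly because many units are nearly pure. For a finite mixture, such a ratio can tend to zero only at an exponential rate or faster.

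### 3.3 Certified sample sizes

**Theorem 4 (Graded against hard).** *For every $\theta$, the number $n_{\rm hard}(\theta)=1/\{2\,\mathrm{KL}(f_\theta\|G_\theta)\}$ lies in $(0,\infty)$ and is a function of $(d,c)$ alone. For all $n$, any test $\phi$ on $n$ independent observations satisfies*

$$
f_\theta^{\otimes n}(\phi=1)+G_\theta^{\otimes n}(\phi=0)\ \ge\ 1-\tfrac12\sqrt{n/n_{\rm hard}(\theta)}.
$$

*Thus the summed error is at least $\frac12$ whenever $n\le n_{\rm hard}(\theta)$.*

**Remark 5 (The membership law matters).** Lemma 3 cannot be deduced from $0<U<1$ alone. Fix $0\le s_0<s$, and start a Brownian motion $\xi$ at $\pm s_0$ with equal probabilities. Let $\tau$ be the first time $u$ at which $u=\frac12t^2(1-\xi_u^2/s^2)$. By continuity $0<\tau\le t^2/2$, so $W=\xi_\tau/s$ is symmetric and lies in $(-1,1)$. By the strong Markov property, given the path up to $\tau$, the variable $\xi_{t^2}$ is Gaussian with mean $sW$ and variance $t^2-\tau=\frac12t^2(1+W^2)$. With this membership law in place of the Beta law, every unit in (2) is a strict blend, yet $X$ has exactly the law $\frac12\mathcal N(s_0,t^2)+\frac12\mathcal N(-s_0,t^2)$.

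## 4 Identifiability

We now return to the six-parameter model.

**Proposition 6 (Identifiability).** *Suppose two parameter vectors of (1), each with $(\mu_1,\sigma_1)\ne(\mu_2,\sigma_2)$, give the same law. Then they are equal, or they differ by exchanging the two types together with $a$ and $b$.*

Dharmawan and Chin (2026, Lemma 1 and Proposition 2) recover all six parameters from an expansion of $\log\mathbb Ee^{zX}$ with error $O(z^{-3})$. An error of $o(1)$ is enough. It identifies one type and the membership law, and the mean and variance of $X$ then give the other type (Appendix B).

**Remark 7 (Identical types).** The hypothesis is needed. When the types coincide, the law of $X$ depends on $U$ only through $U(1-U)$. The $\mathrm{Beta}(b+1,b)$ density is $2u$ times the $\mathrm{Beta}(b,b)$ density, and averaging $2u$ over the reflection $u\mapsto1-u$ gives $1$. These two membership laws therefore produce the same marginal, although their concentrations are $2b+1$ and $2b$.

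## 5 Discussion and Limitations

Apart from symmetry and $0<U<1$, the proof of Theorem 4 uses two properties of the Beta law. The inequality $\mathbb EW^4\le3(\mathbb EW^2)^2$ makes the look-alike well defined. A polynomial lower bound on $\mathbb P(U\le\epsilon)$ makes it differ from the graded law. The testing bound and $0<n_{\rm hard}<\infty$ therefore hold for every symmetric membership law on $(0,1)$ with these two properties.

**Limitations.** The certified sample sizes are unchanged, and evaluating them still requires numerical integration. Our proof does not locate the concentration at which $\gamma_2$ changes sign. That boundary is not part of the theorem, and it comes from the cumulant formula of Dharmawan and Chin (2026).

## Use of generative AI

This note was written by an AI system. No step relies on numerical computation.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** We need $v^2<\mathbb EX^4<6v^2$. The first inequality holds because $X^2$ is not constant. For the second, write $v=A+B$ with $A=s^2\mathbb EW^2$ and $B=\mathbb EV$. Since $W^2\sim\mathrm{Beta}(\frac12,r)$, we have $\mathbb EW^4/(\mathbb EW^2)^2=3(2r+1)/(2r+3)<3$. By (3), $V<2B$. Hence

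$$
\mathbb EX^4=s^4\,\mathbb EW^4+6s^2\,\mathbb E[W^2V]+3\,\mathbb EV^2<3A^2+12AB+6B^2\le6v^2.\qquad\square
$$

**Proof of Proposition 2.** Lemma 1 gives $m^2<v$ and $h<v$. As $mh=0$, both variances are positive. Using $mh=0$ again and $\log\cosh w=w^2/2-w^4/12+O(w^6)$, the cumulant generating function of $G_\theta$ near $z=0$ is

$$
(v-m^2)\frac{z^2}2+\log\cosh\Big(mz+\frac{hz^2}2\Big)=v\,\frac{z^2}{2}+(3h^2-2m^4)\frac{z^4}{24}+O(z^6).
$$

Since $3h^2-2m^4=\gamma_2v^2$, the first five cumulants are $0,v,0,\gamma_2v^2,0$, which are those of $f_\theta$. $\square$

**Proof of Lemma 3.** Conditioning on $U$ in (2) gives

$$
R(z):=e^{-sz-t^2z^2/2}\,\mathbb Ee^{zX}=\mathbb E\exp\{-2szU-t^2z^2U(1-U)\}.
$$

By bounded convergence, $R(z)\to0$ as $z\to+\infty$. The density of $U$ is at least a positive multiple of $u^{r-1}$ on $(0,\frac12]$, so there is $C>0$ such that, for $z\ge2$,

$$
R(z)\ \ge\ e^{-2s-t^2}\,\mathbb P(U\le z^{-2})\ \ge\ Cz^{-2r}.\tag{5}
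$$

If $f_\theta$ were a finite Gaussian mixture, $R(z)$ would be a finite sum $\sum_je^{q_j(z)}$ with real polynomials $q_j$. Then $R(z)\to0$ would force every $q_j(z)\to-\infty$. A polynomial that tends to $-\infty$ does so at least linearly, so $R(z)=O(e^{-\epsilon z})$ for some $\epsilon>0$. This contradicts (5). $\square$

**Proof of Theorem 4.** Write $K=\mathrm{KL}(f_\theta\|G_\theta)$.

*The divergence.* By Lemma 3 the two laws differ, so $K>0$. By (3), $f_\theta\le(\pi t^2)^{-1/2}$, while $G_\theta$ is at least half of a Gaussian density. Thus $\log\{f_\theta(x)/G_\theta(x)\}\le C'(1+x^2)$ for some $C'$, and $K\le C'(1+v)<\infty$.

*Scaling.* Dividing $X$ by $t$ turns $\theta$ into $(d,c/2,1)$. It preserves $\gamma_2$ and divides $v$, $m^2$ and $h$ by $t^2$, so it rescales $G_\theta$ and $f_\theta$ in the same way. A common rescaling leaves $K$ unchanged.

*Testing (Pinsker's inequality).* Let $P=f_\theta^{\otimes n}$, $Q=G_\theta^{\otimes n}$ and $T=1-\phi$, which takes values in $[0,1]$ even for a randomized test. The summed error is $1-\delta$, where $\delta=\mathbb E_PT-\mathbb E_QT$. Put $\psi(\lambda)=\log\mathbb E_Qe^{\lambda T}$. Then $\psi(0)=0$ and $\psi'(0)=\mathbb E_QT$. Also $\psi''\le\frac14$, because $\psi''$ is the variance of $T$ under a tilted law. By Jensen's inequality and then Taylor's theorem,

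$$
\lambda\,\mathbb E_PT-nK=\mathbb E_P\log\Big(e^{\lambda T}\frac{dQ}{dP}\Big)\le\psi(\lambda)\le\lambda\,\mathbb E_QT+\frac{\lambda^2}8 .
$$

Taking $\lambda=4\delta$ gives $2\delta^2\le nK$, so $\delta\le\sqrt{nK/2}=\frac12\sqrt{n/n_{\rm hard}(\theta)}$. $\square$

## Appendix B: Proof for Section 4

**Proof of Proposition 6.** Put $\Delta=\mu_1-\mu_2$. Exchanging the types together with $a$ and $b$ preserves the law, so we may assume that $\sigma_1>\sigma_2$, or that $\sigma_1=\sigma_2$ and $\Delta>0$. We show that the law then determines every parameter.

*The leading term.* Let $g(y)=\sigma_1^2(1-y)+\frac12(\sigma_1^2-\sigma_2^2)y$, and write $\mathrm B$ for the Beta function. Conditioning on $1-U=y$ gives

$$
I(z):=\mathrm B(a,b)\,e^{-\mu_1z-\sigma_1^2z^2/2}\,\mathbb Ee^{zX}=\int_0^1e^{-y\{\Delta z+g(y)z^2\}}\,y^{b-1}(1-y)^{a-1}\,dy .
$$

For $y\ge\frac12$ we have $g(y)\ge\frac14(\sigma_1^2-\sigma_2^2)$. By the choice of labels, this range contributes $O(e^{-\epsilon z})$ for some $\epsilon>0$ as $z\to+\infty$.

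For $y\le\frac12$ we have $g(y)\ge\sigma_1^2/2$. Substitute $y=x/z^2$ and multiply by $z^{2b}$. The integrand then converges to $x^{b-1}e^{-\sigma_1^2x}$, and for large $z$ it is at most $2x^{b-1}e^{-\sigma_1^2x/4}$. Dominated convergence gives $z^{2b}I(z)\to\Gamma(b)\sigma_1^{-2b}$, that is,

$$
\log\mathbb Ee^{zX}=\tfrac12\sigma_1^2z^2+\mu_1z-2b\log z+\log\frac{\Gamma(b)}{\sigma_1^{2b}\,\mathrm B(a,b)}+o(1).
$$

The law therefore determines $\sigma_1$, $\mu_1$, $b$ and $\mathrm B(a,b)$. It also determines $a$, since $\mathrm B(a,b)$ is strictly decreasing in $a$.

*The second type.* The law of $U$ is now known. The identities

$$
\mathbb EX=\mu_1\,\mathbb EU+\mu_2\,\mathbb E[1-U],\qquad \operatorname{Var}X=\Delta^2\operatorname{Var}U+\sigma_1^2\,\mathbb E[U^2]+\sigma_2^2\,\mathbb E[(1-U)^2]
$$

determine first $\mu_2$ and then $\sigma_2$. $\square$
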